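# The exact limiting error of weakly convergent inertial viscosity methods with finite total anchor weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider common solutions of split equilibrium, variational inclusion, and fixed point problems in an infinite-dimensional separable Hilbert space. Strong convergence theorems for viscosity methods usually require weights with infinite sum. We determine what can be guaranteed when the sum is at most $\Lambda$. The methods considered are deterministic, are anchored at the starting point, have inertial factors in $[0,\theta]$ with $\theta<1$, and otherwise move along nonnegative combinations of evaluated residuals. They must converge weakly to a solution of every solvable problem, and they may choose all parameters adaptively. If the initial distance to the solution set is at most $R$, the infimum of the worst-case limiting distance is exactly $R/\sqrt{1+2\Lambda/(1-\theta)}$. We also find the exact value when arbitrary corrections of bounded total length are allowed. With $m$ restarts in place of anchoring and corrections, the value is $R/\sqrt{m+1}$. The lower bounds hold already for smooth convex minimization and for split feasibility problems with a unique solution.

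**Keywords.** Adaptive anchoring; Inertial viscosity method; Lower bound; Split equilibrium problem; Weak and strong convergence.

## 1. Introduction

In what follows, $H_1$ is an infinite-dimensional separable real Hilbert space and $H_2$ is a real Hilbert space. The sets $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed, and convex, and $A:H_1\to H_2$ is linear and bounded.

For a bifunction $F:C\times C\to\mathbb R$, let $EP(F,C)=\{x\in C: F(x,y)\ge0\ \forall y\in C\}$ be the solution set of the equilibrium problem of Blum and Oettli [1]. The split equilibrium problem [2] couples two such problems through $A$. Adding a mapping $S$ and a variational inclusion leads to the problem of finding a point of

$$
\Omega=\mathrm{Fix}(S)\cap(B+D)^{-1}(0)\cap\{x\in EP(F_1,C):Ax\in EP(F_2,Q)\}. \tag{1.1}
$$

For the problem without $S$, Cholamjiak et al. [3] gave a weakly convergent inertial algorithm. To obtain strong convergence, Taiwo and Mewomo [4] inserted a viscosity term in the sense of Halpern [5] and Moudafi [6]. With the resolvents recalled in Section 2, their parallel algorithm reads

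$$
\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad w_n'=x_n+\theta_n'(x_n-x_{n-1}),\\
z_n=\alpha_nw_n+(1-\alpha_n)T^{F_1}_{r_n}\big(I-\gamma_nA^*(I-T^{F_2}_{r_n})A\big)w_n,\\
y_n=\beta_nw_n'+(1-\beta_n)J^{D,B}_{s_n}w_n',\\
x_{n+1}=\big((1-\kappa_n)I+\kappa_nS\big)\big(\lambda_nf(x_n)+\sigma_nz_n+\mu_ny_n\big).
\end{cases}\tag{1.2}
$$

Here $f$ is a contraction, $\lambda_n+\sigma_n+\mu_n=1$, and both inertial terms have norm at most $\delta_n=o(\lambda_n)$. Their strong convergence theorem assumes $\sum_n\lambda_n=\infty$. We ask how much of its conclusion survives if the total weight is finite and may be spent at the most useful moments.

The case of no viscosity has a long history. Failure of strong convergence was shown by Genel and Lindenstrauss [7] for averaged iterations, by Baillon [8] for gradient flows, by Güler [9] for the proximal point method, and by Hundal [10] for alternating projections. Recently, Bauschke and Tung [11, 12] obtained examples for Cesàro means. The preprint [13] did so for FISTA with nonnegative momentum parameters and for Nesterov's method.

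These examples concern particular unanchored schemes. They do not apply to a method that watches its iterates and anchors when it needs to. Such methods can succeed: He et al. [14] proved strong convergence of a Halpern iteration with adaptive weights, without assuming anything about their sum. The known sharp bounds for Halpern's iteration [15, 16] concern the residual, not the distance to the solution set. We know of no earlier sharp relation between the total weight and that distance.

We establish such a relation for deterministic, weakly convergent methods of the form

$$
x_{n+1}=\lambda_nu+(1-\lambda_n)\big(x_n+\theta_n(x_n-x_{n-1})\big)+v_n+e_n,\qquad x_0=x_1=u. \tag{1.3}
$$

Here $0\le\theta_n\le\theta<1$, the vector $v_n$ is a nonnegative combination of residuals evaluated so far, and $e_n$ is an arbitrary correction. Suppose that $\sum\lambda_n\le\Lambda$ and $\sum\|e_n\|\le L$. Over problems with $\mathrm{dist}(u,\Omega)\le R$, we prove that the infimum of the worst-case value of $\limsup_n\mathrm{dist}(x_n,\Omega)$ is the positive root $\varepsilon^*$ of

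$$
\varepsilon^2+\frac{2}{1-\theta}\big(\Lambda\varepsilon^2+L\varepsilon\big)=R^2. \tag{1.4}
$$

Thus, for $L=0$, the error decreases like $\Lambda^{-1/2}$, and not like the product $\prod(1-\lambda_n)\le e^{-\Lambda}$ found in the usual estimates. Inertia multiplies the effect of the weight by exactly $1/(1-\theta)$. For $L=\theta=0$, the optimal value is approached by (1.2) itself, with an explicit rule for $\lambda_n$. In contrast, summable weights and correction bounds fixed in advance guarantee nothing better than $R$.

The lower bound uses two known ideas: slow rotation through orthogonal directions, as in [7, 8, 10], and the resisting oracle of Nemirovsky and Yudin [17]. The new step is a refill, which restores the error removed by the method at a precisely controlled cost in $\|u-x^*\|^2$, where $x^*$ is the solution.

Section 2 contains the auxiliary lemmas. Section 3 gives the algorithm, the lower bound, some consequences, and an application. Section 4 tabulates the optimal values, and Section 5 concludes.

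## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $p^+=\max\{p,0\}$. By a *problem* we mean data satisfying the following assumption.

**Assumption 2.1.** The mapping $S:H_1\to H_1$ is nonexpansive, $B:H_1\to H_1$ is $1$-inverse strongly monotone, $D$ is maximal monotone, and $\Omega\neq\emptyset$. Each of $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second.

These are the assumptions of [4], after $B$ and $D$ are multiplied by a common positive constant. For $r,s>0$, put $J_s^{D,B}=(I+sD)^{-1}(I-sB)$. Let $T_r^Fx$ be the point $z\in C$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

**Lemma 2.1.** [18, 19] *The following statements hold.*

(i) *$T_r^F$ is well defined and firmly nonexpansive, with fixed point set $EP(F,C)$. The mapping $J_1^{D,B}$ is nonexpansive, with fixed point set $(B+D)^{-1}(0)$.*

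(ii) *If $T$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Tx_n\to0$, then $Tx=x$.*

(iii) *If $\|x_n-z\|$ is nonincreasing for each $z\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly.*

(iv) *If $c=\sum_i\pi_ib_i$ is a convex combination, then $\|c-z\|^2=\sum_i\pi_i\|b_i-z\|^2-\sum_i\pi_i\|b_i-c\|^2$. For two points with weights $1-t$ and $t$, the last sum is $t(1-t)\|b_1-b_2\|^2$.*

For a Hilbert space $X$, let $\mathcal G$ be the set of convex $1$-Lipschitz functions $g:X\to[0,\infty)$ that attain the value $0$. For $r\ge0$, let $P_r^gy$ be the minimizer of $rg+\frac12\|\cdot-y\|^2$. Recall that $y-P_r^gy\in r\,\partial g(P_r^gy)$ and that $r\mapsto P^g_ry$ is continuous. The Moreau envelope $\Phi_g(y)=g(P_1^gy)+\frac12\|P_1^gy-y\|^2$ is convex, has the same minimizers as $g$, and has the firmly nonexpansive gradient $I-P_1^g$; see [19].

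**Lemma 2.2.** *Let $g\in\mathcal G$ and $y\in X$.*

(i) *If $g'\in\mathcal G$, $g'\ge g$, and $g'(w)=g(w)$ at $w=P_r^gy$, then $P_r^{g'}y=w$.*

(ii) *If $g(y)>\tau$, then $g(P_r^gy)=\tau+r$ for some $r\in[0,g(y)-\tau]$. For this $r$, the projection of $(y,\tau)$ onto $\mathrm{epi}\,g$ is $(P_r^gy,\tau+r)$.*

*Proof.* Part (i) follows from the definition of $P_r^g$. In (ii), the root exists by continuity, since $g(P_r^gy)\le g(y)$. Put $w=P_r^gy$. Every $(z,s)\in\mathrm{epi}\,g$ satisfies
$$\langle y-w,z-w\rangle-r(s-g(w))\le r(g(z)-s)\le0,$$
which characterizes the projection. □

**Lemma 2.3.** *Let $0\le\theta<1$ and $l\le n$. Suppose that real numbers $p_{l-1},\dots,p_n$ satisfy*
$$p_{i+1}\ge(1-\lambda_i)\big(p_i+\theta_i(p_i-p_{i-1})\big)-\xi_i\qquad(l\le i<n),$$
*where $\lambda_i\in[0,1]$, $\theta_i\in[0,\theta]$, and $\xi_i\ge0$. If $p_l\ge\rho$ and $p_{l-1}-p_l\le\omega$ with $\rho,\omega\ge0$, then*
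$$p_n^+\ge\rho-\frac1{1-\theta}\Big(\omega+\sum_{i=l}^{n-1}(\rho\lambda_i+\xi_i)\Big).$$

*Proof.* Let $\bar p=\max_{l\le i\le n}p_i\ge\rho$ and $s_i=(p_{i-1}-p_i)^+$. The hypothesis gives $s_{i+1}\le\theta s_i+\lambda_i\bar p+\xi_i$. Summing over $l\le i<n$, we get
$$\sum_{i=l+1}^ns_i\le K_1\bar p+K_2,\qquad K_1=\frac{\sum\lambda_i}{1-\theta},\quad K_2=\frac{\omega+\sum\xi_i}{1-\theta}.$$
Hence $p_n\ge\bar p-\sum_{i=l+1}^ns_i\ge(1-K_1)\bar p-K_2$. If $K_1\le1$, we may replace $\bar p$ by $\rho$. If $K_1>1$, the asserted lower bound is nonpositive. □

Next we isolate one step of (1.2). For $x\in H_1$, put $\psi=(I-T_1^{F_2})Ax$ and
$$
Ux=x-\frac{\|\psi\|^2}{2\|A^*\psi\|^2}A^*\psi\quad(Ux=x\text{ if }\psi=0),\qquad
V=\tfrac12I+\tfrac14T_1^{F_1}U+\tfrac14J_1^{D,B},\qquad \bar S=\tfrac12(I+S).
$$

**Lemma 2.4.** *The mappings $V$ and $\bar S$ do not increase the distance to any point of $\Omega$. If $x_{n+1}=\bar SVx_n$, then $Vx_n-x_n\to0$ and $\{x_n\}$ converges weakly to a point of $\Omega$.*

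*Proof.* Let $z\in\Omega$. Firm nonexpansiveness gives $\langle A^*\psi,x-z\rangle\ge\|\psi\|^2$. Hence $U$ is well defined, and
$$\|Ux-z\|^2\le\|x-z\|^2-3\|Ux-x\|^2,\qquad\|\psi\|\le2\|A\|\,\|Ux-x\|.$$
The mappings $T_1^{F_1}$, $\frac12(I+J_1^{D,B})$, and $\bar S$ are firmly nonexpansive and fix $z$. By convexity of the squared norm,
$$
\begin{aligned}
\|Vx-z\|^2&\le\|x-z\|^2-\tfrac14\|Ux-x\|^2-\tfrac14\|T_1^{F_1}Ux-Ux\|^2-\tfrac18\|J_1^{D,B}x-x\|^2,\\
\|\bar SVx-z\|^2&\le\|Vx-z\|^2-\tfrac14\|SVx-Vx\|^2.
\end{aligned}
$$
Along the iteration, all subtracted terms tend to zero. Therefore so do $Vx_n-x_n$ and $(I-T_1^{F_2})Ax_n$. Lemma 2.1(i)–(iii) completes the proof. □

## 3. Main Results

We first specify the class of methods and state the main theorem. Its two halves are proved in Sections 3.1 and 3.2.

**Definition 3.1.** The *residuals* of a problem at $y\in H_1$ are the vectors
$$Sy-y,\qquad J_s^{D,B}y-y,\qquad T_r^{F_1}y-y,\qquad A^*(T_r^{F_2}-I)Ay\qquad(r,s>0).$$
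An evaluation of the last residual also returns $\|(T_r^{F_2}-I)Ay\|$.

A *method with inertia bound $\theta$* starts from $x_0=x_1=u$. In iteration $n$, it evaluates finitely many residuals, at any points and with any parameters. It then applies (1.3), where $\lambda_n\in[0,1]$, $\theta_n\in[0,\theta]$, $e_n\in H_1$, and $v_n$ is a nonnegative linear combination of all residuals evaluated so far. Every choice is a deterministic function of the earlier answers. No continuity of these functions is assumed.

The *limiting error* of a method $\mathcal M$ is
$$\mathrm{err}_R(\mathcal M)=\sup\Big\{\limsup_{n\to\infty}\mathrm{dist}(x_n,\Omega):\ \text{problems with }\mathrm{dist}(u,\Omega)\le R\Big\}.$$

**Assumption 3.1.** On every problem, the method satisfies:

(B1) $\{x_n\}$ converges weakly to a point of $\Omega$;

(B2) $\sum_n\lambda_n\le\Lambda$ and $\sum_n\|e_n\|\le L$.

**Remark 3.1.** Scheme (1.2), started at $u$, has the form (1.3). Its inertial factor is the weighted mean of $\theta_n$ and $\theta_n'$ with weights $\sigma_n$ and $\mu_n$, and $e_n=\lambda_n(f(x_n)-u)$. Indeed, each of its other operations adds a nonnegative multiple of a residual. In particular, $e_n=0$ when $f\equiv u$. The sequential algorithm of [4] is covered in the same way.

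**Theorem 3.1.** *Let $R>0$, $\Lambda,L\in[0,\infty)$, and $\theta\in[0,1)$. The infimum of $\mathrm{err}_R(\mathcal M)$ over all methods with inertia bound $\theta$ that satisfy Assumption 3.1 is the positive root $\varepsilon^*$ of (1.4). In particular,*
$$\varepsilon^*=\frac{R}{\sqrt{1+2\Lambda/(1-\theta)}}\quad\text{if }L=0,\qquad\qquad\varepsilon^*=\sqrt{R^2+L^2}-L\quad\text{if }\Lambda=\theta=0.$$

### 3.1. An algorithm and its convergence analysis

The algorithm keeps a number $G_n$ by which the squared distance to every solution is known to have decreased. Related inequalities define the half-spaces of hybrid projection methods [20], but no such projection is computed here.

**Algorithm 3.1.** Viscosity algorithm with finite budgets.

**Initialization:** Choose $\varepsilon>0$, $t\in(0,1)$, and $\Lambda,L\ge0$. Set $x_1=u$ and $G_1=0$.

**Step 1.** Compute $b_n=Vx_n$. Among the convex combinations $c=\sum\pi_ib_i$ over the indices $i\le n$ with $G_i=G_n$, take one that maximizes $\sum\pi_i\|b_i-c\|^2$, breaking ties by a fixed rule. Call it $c_n$, and call the maximum $W_n$.

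**Step 2.** Use the first of the following rules that applies.

(a) If $(1-t)\|b_n-u\|^2\ge G_n+2\varepsilon^2$ and $t+\sum_{i<n}\lambda_i\le\Lambda$, set
$$\lambda_n=t,\qquad e_n=0,\qquad G_{n+1}=G_n+2t\varepsilon^2.$$

(b) If $W_n\ge\varepsilon^2$ and $t\|c_n-b_n\|+\sum_{i<n}\|e_i\|<L$, set
$$\lambda_n=0,\qquad e_n=t(c_n-b_n),\qquad G_{n+1}=G_n+t(1-t)\big(\varepsilon^2+\|c_n-b_n\|^2\big).$$

(c) Otherwise, set $\lambda_n=0$, $e_n=0$, and $G_{n+1}=G_n$.

**Step 3.** Compute $\hat b_n=\lambda_nu+(1-\lambda_n)b_n+e_n$ and $x_{n+1}=\bar S\hat b_n$. Increase $n$ by one and return to Step 1.

**Remark 3.2.** If $L=0$, then $c_n$ and $W_n$ are not needed, and the algorithm is (1.2) with $f\equiv u$ and no inertia. As long as the budget permits, it takes $\lambda_n=t$ exactly when
$$(1-t)\|b_n-u\|^2\ge2\varepsilon^2\Big(1+\sum_{i<n}\lambda_i\Big).$$

**Theorem 3.2.** *Algorithm 3.1 satisfies Assumption 3.1 and uses rules (a) and (b) finitely often on each problem. If $\mathrm{dist}(u,\Omega)\le R$, then*
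$$
\limsup_{n\to\infty}\mathrm{dist}^2(x_n,\Omega)\le\max\Big\{\frac{2\varepsilon^2+tR^2}{2(1-t)},\ R^2-2\varepsilon^2(\Lambda-t)-2(1-t)\varepsilon(L-2tR)\Big\}. \tag{3.1}
$$

*Proof.* The proof has three steps.

**Step 1: A certificate of progress.** Call $x$ *$G$-certified* if
$$\|x-z\|^2\le\|u-z\|^2-G\qquad\forall z\in\Omega. \tag{3.2}$$
We show by induction that $x_n$ is $G_n$-certified. This is clear for $n=1$. Suppose that it holds up to $n$. By Lemma 2.4, each $b_i$ with $i\le n$ is $G_i$-certified. By Lemma 2.1(iv), $c_n$ is then $(G_n+W_n)$-certified.

Under rule (a), the same identity certifies $\hat b_n$ with the constant
$$(1-t)G_n+t(1-t)\|b_n-u\|^2\ge G_n+2t\varepsilon^2=G_{n+1}.$$
Under rule (b), it certifies $\hat b_n$ with the constant
$$G_n+tW_n+t(1-t)\|c_n-b_n\|^2\ge G_{n+1}.$$
Under rule (c), $\hat b_n=b_n$. Since $\bar S$ preserves (3.2), the induction is complete.

**Step 2: Weak convergence.** By (3.2), $G_n\le\mathrm{dist}^2(u,\Omega)$. Rules (a) and (b) raise $G_n$ by at least $t(1-t)\varepsilon^2$, so they are used finitely often. From some index on, therefore, $G_n$ equals a constant $G$ and $x_{n+1}=\bar SVx_n$.

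By Lemma 2.4, both $x_n$ and $b_n$ converge weakly to some $\bar x\in\Omega$. For large $n$ we have $\|x_{n+1}-\bar x\|\le\|b_n-\bar x\|\le\|x_n-\bar x\|$, so both distances decrease to a common limit $\rho$. This proves (B1), and (B2) is built into the rules.

**Step 3: The estimate (3.1).** Since $\limsup\mathrm{dist}(x_n,\Omega)\le\rho$, we may assume that $\rho>\varepsilon$.

*Case I: $t+\sum_n\lambda_n\le\Lambda$.* Then the first test in (a) fails for all large $n$. By weak convergence and (3.2) with $z=\bar x$,
$$\lim_n\|b_n-u\|^2=\rho^2+\|\bar x-u\|^2\ge2\rho^2+G.$$
Thus $(1-t)(2\rho^2+G)\le G+2\varepsilon^2$. As $G\le R^2$, the number $\rho^2$ is at most the first entry in (3.1).

*Case II: $\sum_n\lambda_n>\Lambda-t$.* By Mazur's lemma, there are convex combinations $c=\sum\pi_ib_i$ of late terms that are arbitrarily close to $\bar x$. By Lemma 2.1(iv), they satisfy $\sum\pi_i\|b_i-c\|^2\ge\rho^2-\|c-\bar x\|^2$. Hence $W_n\ge\varepsilon^2$ for all large $n$, and the second test in (b) must fail.

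Both $b_n$ and $c_n$ lie within $R$ of the point of $\Omega$ nearest to $u$. It follows that $\sum_n\|e_n\|\ge L-2tR$. Rule (a) raises $G_n$ by $2\varepsilon^2\lambda_n$, and rule (b) raises it by at least $2(1-t)\varepsilon\|e_n\|$. Therefore
$$G\ge2\varepsilon^2(\Lambda-t)+2(1-t)\varepsilon(L-2tR).$$
By (3.2), $\mathrm{dist}^2(x_n,\Omega)\le R^2-G$ for large $n$. This gives the second entry in (3.1). □

*Proof of the upper bound in Theorem 3.1.* Fix $J\ge0$ and put $\Theta=1+\theta+\dots+\theta^J$. Run Algorithm 3.1 with $\varepsilon=\varepsilon^*$ and the budgets $\Theta\Lambda$ and $\Theta L$. Replace each iteration that uses (a) or (b) by the following $J+3$ iterations of the form (1.3).

1. Move to $b_n$, with zero inertial factor.
2. Move to $b_n+(\hat b_n-b_n)/\Theta$, with zero inertial factor, weight $\lambda_n/\Theta$, and correction $e_n/\Theta$.
3. Make $J$ purely inertial steps with factor $\theta$. They end at $\hat b_n$.
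4. Apply $\bar S$, with zero inertial factor.

Only finitely many terms are inserted into the sequence. Thus the new method satisfies Assumption 3.1 with the budgets $\Lambda$ and $L$, and it satisfies (3.1) with $\Theta\Lambda$ and $\Theta L$. As $t\to0$ and $J\to\infty$, both entries of that maximum tend to $(\varepsilon^*)^2$, by (1.4). □

### 3.2. The lower bound

After a translation, we may assume that $u=0$. We use three families of problems, each indexed by $g\in\mathcal G$. Unless stated otherwise, $S=I$, $B=D=0$, $F_1=F_2=0$, $C=H_1$, $H_2=\mathbb R$, $Q=\{0\}$, and $A=0$.

(P1) *Smooth minimization:* $H_1=X$ and $B=\nabla\Phi_g$.

(P2) *One equilibrium problem:* $H_1=X$ and $F_1(x,y)=g(y)-g(x)$.

(P3) *Split feasibility:* $H_1=X\times\mathbb R$, $C=\mathrm{epi}\,g$, and $A(x,\tau)=\tau$.

The solution set is $\arg\min g$ in (P1) and (P2), and $\arg\min g\times\{0\}$ in (P3). In this subsection, a method need only be defined on the chosen family. It may also evaluate $g$ and $\Phi_g$ finitely often in each iteration.

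**Lemma 3.1.** *Let $\mathcal M$ have inertia bound $\theta<1$ and satisfy (B1) on one of the families (P1)–(P3). Fix $N\ge1$ and $\eta>0$. Fix also a rule that produces levels $\varepsilon_1\ge\varepsilon_2\ge\dots>0$, where $\varepsilon_k$ may depend on the numbers $\zeta_1,\dots,\zeta_{k-1}$ below.*

*Then there are a sequence $(x_n,\lambda_n,e_n)$, indices $N=n_1<n_2<\cdots$, and numbers $\zeta_k\in[0,\varepsilon_k]$ with the following properties, where*
$$\chi_k=\frac1{1-\theta}\sum_{n=n_k}^{n_{k+1}-1}\big(\varepsilon_k\lambda_n+\|e_n\|\big).$$

(i) *Every finite initial part of the sequence is produced by $\mathcal M$ on some problem of the family.*

(ii) *$\zeta_{k+1}^2\le2\varepsilon_{k+1}(\chi_k+2^{-k}\eta)$ for all $k\ge1$.*

(iii) *If $\sum_k\zeta_k^2<\infty$, then the whole sequence is produced by $\mathcal M$ on one problem of the family. This problem has a unique solution $x^*$, and*
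$$\|x^*-u\|^2\le\eta+\sum_k\zeta_k^2,\qquad\liminf_{n\to\infty}\|x_n-x^*\|\ge\liminf_{k\to\infty}(\varepsilon_k-\chi_k).$$

*Proof.* We run $\mathcal M$ and construct $g$ while answering its evaluations.

**Step 1: Reduction to requests.** A *request* is a pair $(y,\bar r)\in X\times[0,\infty)$. Its answer is the family of pairs $(P_r^gy,\,g(P_r^gy))$ for $0\le r\le\bar r$. Each evaluation of $\mathcal M$ is determined by at most two requests. For the projection in (P3), one first requests $(y,0)$ and then, if $g(y)>\tau$, uses Lemma 2.2(ii).

In every family, the $X$-component of a residual is either zero or a nonnegative multiple of an answered vector $P_r^gy-y$. In (P3), we write $x_n$ and $v_n$ for their $X$-components. These satisfy (1.3) with a correction of norm at most $\|e_n\|$, and a lower bound on distances in $X$ is also one in $H_1$.

**Step 2: The state and the answers.** Fix an orthonormal basis $\{o_k\}$ of $X$. At each moment, let $E$ be the finite-dimensional span of all iterates, requested points, and vectors introduced so far. A *fresh vector* is a unit vector orthogonal to $E$. It joins $E$ once chosen.

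We maintain a center $q\in E$, a unit vector $d\in E$, and a function
$$g(x)=\max\big\{0,\ \max_j c_j\langle q-x,a_j\rangle\big\}.$$
It has finitely many affine *pieces*, with slopes $c_j\in(0,1]$ and unit *normals* $a_j\in E$. The center will move only along fresh vectors, so moving it changes no existing piece. Clearly $g\in\mathcal G$ and $g(q)=0$. Initially $q=0$, $d$ is fresh, and there are no pieces.

Let $Y$ be the set of all points $P_r^gy$ answered so far. We preserve two properties.

(I1) All earlier answers are correct for $g$, the set $Y$ is bounded, and $\inf_Yg>0$.

(I2) $\langle q,d\rangle\le0$, and $\langle a,d\rangle\ge0$ for every normal $a$.

Whenever we add a piece with normal $a$, we take its slope $c$ so small that $c\langle q-x,a\rangle\le g(x)$ on $Y$. This is possible by (I1), and it preserves (I1) by Lemma 2.2(i).

The $i$-th request $(y,\bar r)$ is handled as follows. Put $\eta_i=(2^{-i}\eta)^{1/2}$. Choose a fresh vector $a$, replace $q$ by $q+\eta_ia$, and add a piece with normal $a$ whose slope also satisfies $c\bar r\le\eta_i/2$. Answer the request according to the new $g$. For $w=P_r^gy$ with $r\le\bar r$, the subdifferential formula for a finite maximum gives
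$$w-y\in r\,\mathrm{conv}\big(\{0\}\cup\{c_ja_j\}_j\big). \tag{3.3}$$
The vector $a$ is orthogonal to $y$ and to all other normals. Hence $\langle w,a\rangle\le\eta_i/2$, and so $g(w)\ge c\eta_i/2$. Also $\|w-y\|\le\bar r$. Thus (I1) is preserved, and so is (I2), because $a\perp d$.

By (3.3), every $v_n$ is a nonnegative combination of the normals present when it is formed.

**Step 3: Passage to the limit.** Suppose that the process continues forever and that $q$ stays bounded. The increments of $q$ are mutually orthogonal, so $q$ converges in norm to a point $q^*$. Each piece can be written as $c\langle q^*-x,a\rangle$. Hence the supremum $g^*$ of $0$ and all pieces belongs to $\mathcal G$ and vanishes at $q^*$.

No later piece raises the value at an answered point. By Lemma 2.2(i), all answers are correct for $g^*$. Since $\mathcal M$ is deterministic, the process is its run on $g^*$. In particular, no single iteration contains infinitely many requests, since $q$ would then stay bounded and $\mathcal M$ would make the same requests on $g^*$.

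**Step 4: The rounds.** Choose integers $M_k\ge1$ and numbers $\omega_1\ge\omega_2\ge\dots>0$ such that, with $\varphi_k=\pi/(2M_k)$,
$$M_k\Big(\varepsilon_1(1-\cos\varphi_k)+\frac{2\omega_k}{1-\theta}\Big)\le2^{-k}\eta. \tag{3.4}$$
Run the method until $x_N$ is available. Round $k$ begins with the latest iterate $x_{n_k}$. We add $o_k$ to $E$ and perform three operations.

*Refill.* Put $\rho_1=0$, and $\rho_k=\min\{\varepsilon_k,\langle x_{n_k}-q,d\rangle^+\}$ for $k\ge2$. Put $\zeta_k=(\varepsilon_k^2-\rho_k^2)^{1/2}$. Choose a fresh vector $a$ and replace $q$ and $d$ by
$$q'=q-\zeta_ka,\qquad d'=\frac{\rho_kd+\zeta_ka}{\varepsilon_k}.$$
Then $\|d'\|=1$ and $\varepsilon_k\langle q',d'\rangle=\rho_k\langle q,d\rangle-\zeta_k^2\le0$. The inner products of the direction with the normals, and with $x_{n_k}-x_{n_k-1}$, are multiplied by $\rho_k/\varepsilon_k\in[0,1]$. So (I2) is preserved. Moreover,
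$$\langle x_{n_k}-q',d'\rangle=\frac{\rho_k\langle x_{n_k}-q,d\rangle+\zeta_k^2}{\varepsilon_k}\ge\varepsilon_k. \tag{3.5}$$

*Rotation.* Let $E_k$ be the current $E$, let $d_0$ be the current $d$, and choose a fresh vector $h$. For $0\le j\le M_k$, put
$$d_j=\cos(j\varphi_k)\,d_0+\sin(j\varphi_k)\,h,\qquad d_j^\perp=-\sin(j\varphi_k)\,d_0+\cos(j\varphi_k)\,h.$$
The rotation has stages $j=0,\dots,M_k-1$. In stage $j$ we have $d=d_j$. We add a piece with normal $d_j^\perp$ and run the method, for at least one iteration, until
$$\langle x_n-q,d_j^\perp\rangle\ge-\omega_{k+1}\qquad\text{and}\qquad\langle x_n-x_{n-1},d_{j+1}\rangle\ge-\omega_{k+1}. \tag{3.6}$$
Then we replace $d$ by $d_{j+1}$.

Let us check (I2). During the rotation, $\langle q,h\rangle=0$ and $\langle q,d_0\rangle$ is constant, so $\langle q,d_j\rangle=\cos(j\varphi_k)\langle q,d_0\rangle\le0$. A normal $a\in E_k$ present before the rotation satisfies $\langle a,d_j\rangle=\cos(j\varphi_k)\langle a,d_0\rangle\ge0$. For $i\le j$, we have $\langle d_i^\perp,d_j\rangle=\sin((j-i)\varphi_k)\ge0$. The normals created by requests during the rotation are orthogonal to $d_0$ and $h$.

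Every stage ends. Otherwise there would be only finitely many refills, and Step 3 would apply. By (B1), $x_n$ would converge weakly to a zero $z$ of $g^*$. The piece with normal $d_j^\perp$ forces $\langle z-q^*,d_j^\perp\rangle\ge0$, and $x_n-x_{n-1}\rightharpoonup0$. So (3.6) would hold for large $n$, a contradiction.

*Pinning.* Now $d=h\perp E_k$. For each vector $a$ of an orthonormal basis of $E_k$, add pieces with normals $a$ and $-a$. This preserves (I2) and ends the round. The current index is $n_{k+1}$.

Assertion (i) now follows from (I1).

**Step 5: The loss in one round.** Call a number $\rho\le\varepsilon_k$ *valid* at a given moment if $\langle x_n-q,d\rangle^+\ge\rho$ for the latest iterate $x_n$. Nonpositive numbers are always valid. By (3.5), $\varepsilon_k$ is valid after the refill.

Consider a stage that runs from index $l$ to index $l'$, and let $\rho$ be valid at its start. Put $p_n=\langle x_n-q,d_j\rangle$, noting that $\langle q,d_j\rangle$ is constant during the stage. By (I2) and (3.3), $\langle u-q,d_j\rangle\ge0$ and $\langle v_n,d_j\rangle\ge0$. So (1.3) gives
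$$p_{n+1}\ge(1-\lambda_n)\big(p_n+\theta_n(p_n-p_{n-1})\big)-\|e_n\|\qquad(l\le n<l').$$
We also have $p_{l-1}-p_l\le\omega_k$. This follows from (3.6) for the preceding stage and, when $j=0$, from the effect of the refill. In the very first stage, $p_{l-1}=p_l$ because $\rho_1=0$. By Lemma 2.3 if $\rho>0$, and trivially otherwise, the number
$$\rho'=\rho-\frac1{1-\theta}\Big(\omega_k+\sum_{n=l}^{l'-1}(\varepsilon_k\lambda_n+\|e_n\|)\Big)$$
is valid throughout the stage.

Since $d_{j+1}=\cos\varphi_k\,d_j+\sin\varphi_k\,d_j^\perp$, condition (3.6) shows that $\rho'-\varepsilon_1(1-\cos\varphi_k)-\omega_k$ is valid after the change of direction. We add the losses of the $M_k$ stages and use (3.4). At every moment of round $k$ after the refill, this gives
$$\langle x_n-q,d\rangle^+\ge\varepsilon_k-\chi_k-2^{-k}\eta. \tag{3.7}$$

**Step 6: Conclusion.** By (3.7) and $\varepsilon_{k+1}\le\varepsilon_k$, we have $\varepsilon_{k+1}-\rho_{k+1}\le\chi_k+2^{-k}\eta$. Since $\zeta_{k+1}^2\le2\varepsilon_{k+1}(\varepsilon_{k+1}-\rho_{k+1})$, this proves (ii).

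Suppose that $\sum\zeta_k^2<\infty$. By orthogonality, $\|q\|^2\le\eta+\sum\zeta_k^2$ at all times, so Step 3 applies. If $g^*(z)=0$, then the pinning pieces give $z-q^*\perp E_k$ for every $k$. As $o_k\in E_k$, we get $z=q^*$. Finally, $\|x_n-q^*\|\ge\langle x_n-q,d\rangle^+-\|q-q^*\|$ and $q\to q^*$. Together with (3.7), this proves (iii). □

The next theorem, with $N=1$, completes the proof of Theorem 3.1.

**Theorem 3.3.** *Let $\mathcal M$ have inertia bound $\theta<1$, and fix $N\ge1$. Suppose that, on every problem of one of the families (P1)–(P3), it satisfies (B1) and*
$$\sum_{n\ge N}\lambda_n\le\Lambda,\qquad\sum_{n\ge N}\|e_n\|\le L.$$
*Then, for every $\varepsilon\in(0,\varepsilon^*)$, the family contains a problem with a unique solution $x^*$ such that*
$$\|u-x^*\|\le R\qquad\text{and}\qquad\liminf_{n\to\infty}\|x_n-x^*\|\ge\varepsilon.$$

*Proof.* Apply Lemma 3.1 with $\varepsilon_k=\varepsilon$ for all $k$. By (i), the budgets hold for all partial sums, so $\sum_k\chi_k\le(\varepsilon\Lambda+L)/(1-\theta)$. By (ii),
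$$\eta+\sum_k\zeta_k^2\le\varepsilon^2+\frac{2}{1-\theta}(\Lambda\varepsilon^2+L\varepsilon)+(1+2\varepsilon)\eta.$$
Since $\varepsilon<\varepsilon^*$, the right side is at most $R^2$ when $\eta$ is small. As $\chi_k\to0$, assertion (iii) gives the result. □

**Remark 3.3.** Condition (B1) cannot be omitted. On (P2), set $x_{n+1}=P_n^gx_n$ if $\|P_n^gx_n-x_n\|\ge\varepsilon$, and $x_{n+1}=x_n$ otherwise. This method uses no weight and no correction. Each move lowers $\mathrm{dist}^2(x_n,\Omega)$ by at least $\varepsilon^2$, so the sequence stops at some point $x$. Since $g(P_n^gx)\to0$, any weak cluster point of $\{P_n^gx\}$ is a solution within $\varepsilon$ of $x$. Thus (1.4) measures the cost of being close in norm while also converging weakly to an exact solution.

### 3.3. Some consequences

The first corollary shows that the gain in Theorem 3.1 depends on adaptivity.

**Corollary 3.1.** *Let $\mathcal M$ have inertia bound $\theta<1$ and satisfy (B1). If $\lambda_n+\|e_n\|$ is bounded by a summable sequence that does not depend on the problem, then $\mathrm{err}_R(\mathcal M)\ge R$.*

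*Proof.* Apply Theorem 3.3 with $\Lambda$ and $L$ equal to the tail of that sequence from $N$ on. As $N\to\infty$, the root $\varepsilon^*$ tends to $R$. □

Next we bound the number of corrections and leave their size free. We call an index with $e_n\ne0$ a *restart*, since $x_{n+1}$ may then be any point of $H_1$.

**Corollary 3.2.** *Let $m\ge0$ be an integer and let $\theta\in[0,1)$. Consider the methods with inertia bound $\theta$ that satisfy (B1), have $\lambda_n\equiv0$, and make at most $m$ restarts on every problem. The minimum of $\mathrm{err}_R$ over these methods is $R/\sqrt{m+1}$. The lower bound holds on each of (P1)–(P3), in the form stated in Theorem 3.3.*

*Proof.* For the lower bound, apply Lemma 3.1 with a constant level $\varepsilon<R/\sqrt{m+1}$. At most $m$ of the numbers $\chi_k$ are nonzero. For these $k$ we use $\zeta_{k+1}\le\varepsilon$, and for the others we use (ii). This gives $\sum\zeta_k^2\le(m+1)\varepsilon^2+2\varepsilon\eta$. For small $\eta$, assertion (iii) yields the required problem.

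For the upper bound, put $\varepsilon=R/\sqrt{m+1}$. In Algorithm 3.1, replace rules (a) and (b) by a single rule: if $W_n\ge\varepsilon^2$ and this rule has been used fewer than $m$ times, set $\lambda_n=0$, $e_n=c_n-b_n$, and $G_{n+1}=G_n+\varepsilon^2$. Since $c_n$ is $(G_n+W_n)$-certified, Steps 1 and 2 of the proof of Theorem 3.2 remain valid.

If the rule is used $m$ times, then eventually $\mathrm{dist}^2(x_n,\Omega)\le R^2-m\varepsilon^2=\varepsilon^2$. Otherwise $W_n<\varepsilon^2$ for all large $n$, and the argument with Mazur's lemma gives $\rho\le\varepsilon$. □

The last corollary needs no uniform budget.

**Corollary 3.3.** *Let $\mathcal M$ have inertia bound $\theta<1$ and converge strongly to a solution on every problem of one of the families (P1)–(P3). Then $\sum_n(\lambda_n+\|e_n\|)=\infty$ on some problem of that family with a unique solution.*

*Proof.* Apply Lemma 3.1 with $N=\eta=1$ and $\varepsilon_k=\Gamma_k/2$, where $\Gamma_k=1-\sum_{i<k}\zeta_i^2$. Since $\zeta_k^2\le\Gamma_k^2/4\le\Gamma_k/4$, the levels are positive and nonincreasing, and $\sum\zeta_k^2\le1$. So (iii) provides a problem with a unique solution.

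Suppose that the series converges on this problem. Then $\sum\chi_k<\infty$, and (ii) gives
$$\Gamma_{k+2}\ge\Gamma_{k+1}\big(1-\min\{\tfrac14,\ \chi_k+2^{-k}\}\big).$$
Hence $\inf_k\Gamma_k>0$. By (iii), $\liminf\|x_n-x^*\|>0$, which contradicts strong convergence. □

**Remark 3.4.** Consider (1.2), started at $u$, with any contraction $f$ and any deterministic adaptive parameter rule for which $\delta_n=O(\lambda_n)$ on each problem. Place the inertial terms and $\lambda_n(f(x_n)-u)$ in $e_n$. Then $\|e_n\|=O(\lambda_n)$ on every bounded run. By Corollary 3.3, if the rule always gives strong convergence to a solution, then $\sum\lambda_n=\infty$ on some problem.

### 3.4. An application

Consider the minimization of a convex function $\Phi:H_1\to\mathbb R$ with $1$-Lipschitz gradient. By a *momentum method with $m$ restarts* we mean a deterministic scheme
$$x_{n+1}=x_n+\theta_n(x_n-x_{n-1})-\sum_ih_{n,i}\nabla\Phi(y_i),\qquad x_0=x_1=u,$$
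with $\theta_n\ge0$ and $h_{n,i}\ge0$. The $y_i$ are the finitely many points evaluated so far, and all choices may depend on the observed values and gradients. At most $m$ times, the method may instead jump to an arbitrary point and set the next inertial factor to zero. No upper bound on $\theta_n$ is imposed, so Nesterov-type momentum and backtracking are included.

**Theorem 3.4.** *Suppose that a momentum method with $m$ restarts converges weakly to a minimizer of every such $\Phi$ that has one. Then, for each $R>0$ and $\varepsilon\in(0,R/\sqrt{m+1})$, there is such a $\Phi$ with a unique minimizer $x^*$ for which $\|u-x^*\|\le R$ and $\liminf_n\|x_n-x^*\|\ge\varepsilon$. The constant $R/\sqrt{m+1}$ cannot be increased.*

*Proof.* By induction, every step other than a jump is a nonnegative combination of the vectors $-\nabla\Phi(y_i)$, which are residuals. So the scheme has the form (1.3) with inertia bound $0$, with $\lambda_n=0$, and with at most $m$ nonzero corrections. The lower bound of Corollary 3.2 on (P1) applies.

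For sharpness, take $B=\nabla\Phi$ with all other data trivial. The optimal method of Corollary 3.2 is then gradient descent with step size $\frac14$ and at most $m$ jumps. □

For $m=0$, this is a failure of strong convergence of the kind found in [13], with a function that depends on the method. For $m\ge1$, it gives the exact amount that restarts can repair.

## 4. Numerical Example

**Example 4.1.** Let $R=1$, and suppose that only one resource is available. Table 1 lists the budget at which the optimal limiting error equals $\varepsilon$. The entries are computed from (1.4) and Corollary 3.2, not from experiments. The last column gives the weight that the estimate $\varepsilon=e^{-\Lambda}$ would suggest.

**Table 1.** Budgets needed for the limiting error $\varepsilon$.

| $\varepsilon$ | $\Lambda$ ($\theta=0$) | $\Lambda$ ($\theta=0.5$) | $L$ ($\theta=0$) | Restarts | $\ln(1/\varepsilon)$ |
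|---|---|---|---|---|---|
| 0.5 | 1.5 | 0.75 | 0.75 | 3 | 0.69 |
| 0.1 | 49.5 | 24.75 | 4.95 | 99 | 2.30 |
| 0.01 | 4999.5 | 2499.75 | 49.995 | 9999 | 4.61 |

The inertia bound $0.5$, which is the value used in the experiments of [4], exactly halves the required weight in the class (1.3). It does not change the quadratic growth in $1/\varepsilon$.

## 5. Conclusion

For deterministic, weakly convergent methods of the form (1.3), equation (1.4) gives the exact relation between the limiting error, the total anchor weight, the total correction, and the inertia bound. The upper bound holds for the full problem (1.1). The lower bound holds for smooth minimization, for one equilibrium problem, and for split feasibility with an operator of rank one.

The results concern limits and give no iteration counts. We have not treated randomized methods. A nonconstant contraction is covered only through the correction term, and its exact optimal value is not determined here.

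## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994), 123-145.

[2] K.R. Kazmi, S.H. Rizvi, Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem, J. Egyptian Math. Soc. 21 (2013), 44-51.

[3] W. Cholamjiak, S.H. Khan, S. Suantai, A modified inertial shrinking projection method for solving inclusion problems and split equilibrium problems in Hilbert spaces, Comm. Math. Appl. 10 (2019), 191-213.

[4] A. Taiwo, O.T. Mewomo, Inertial viscosity with alternative regularization for certain optimization and fixed point problems, J. Appl. Numer. Optim. 4 (2022), 405-423.

[5] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[6] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46-55.

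[7] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81-86.

[8] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28 (1978), 369-376.

[9] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403-419.

[10] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.

[11] H.H. Bauschke, T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[12] H.H. Bauschke, T.T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829 (2026).

[13] FISTA converges only weakly, preprint, arXiv:2612.10287 (2026).

[14] S. He, H.K. Xu, Q.L. Dong, N. Mei, Convergence analysis of the Halpern iteration with adaptive anchoring parameters, Math. Comp. 93 (2024), 327-345.

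[15] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405-418.

[16] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, PMLR 162, 2022.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[18] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005), 117-136.

[19] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[20] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279 (2003), 372-379.
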